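# Exact Rates for Coordinatewise Covariate Balance by Nonnegative Weights in General Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized weights of a general treatment model are identified by infinitely many equations, one for each product of a function of the treatment and a function of the covariates. This paper determines how accurately nonnegative weights on $N$ independent observations can satisfy these equations simultaneously. We consider a fixed number of continuous covariates, tested one at a time, and a treatment with finitely many atoms. The joint density relative to the product of the marginals is bounded above and away from zero, but need not be smooth. Over test functions of bounded variation, the smallest attainable error is of exact order $(\log N)/N$ for binary and multi-valued treatments, and $(\log N)^{3/2}/N$ for continuous and mixed treatments. Over test functions whose derivatives on the quantile scale are bounded in $L_q$, $q>1$, it is $1/N$ for all four types. With one covariate, we give entropy weights that come within an arbitrarily slowly diverging factor of the bounded variation rate. They estimate the average effect efficiently when the outcome regression has bounded variation.

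## 1 Introduction

Weighting methods remove confounding by making the treatment look independent of the covariates. For a binary treatment, Hainmueller (2012) and Chan, Yam and Zhang (2016) obtain the weights from balancing equations. Ai, Linton, Motegi and Zhang (2018), henceforth ALMZ, extend this approach to multi-valued, continuous and mixed treatments. Their starting point is that the stabilized weight $\pi_0$ is the only function satisfying

$$\mathbb E[\pi_0(T,X)u(T)v(X)]=\mathbb E[u(T)]\,\mathbb E[v(X)]\quad\text{for all }u,v. \tag{1.1}$$

No weights on a finite sample satisfy all of these equations. ALMZ therefore impose $K_1K_2$ of them exactly and drop the others. This leaves open how well the whole system can be satisfied, and whether the answer depends on the type of treatment.

Later work controls infinitely many equations at once. Kallus and Santacatterina (2019) and Huling, Greifer and Chen (2024) minimize kernel and distance measures of dependence. Hirshberg and Wager (2021) show that minimax weights make the imbalance over a Donsker class $o_p(N^{-1/2})$, without smoothness of the true weights. Ai, Huang and Zhang (2026) and Sengupta and Imai (2026) develop further balancing methods for continuous treatments. Limits on balance are given by Cytrynbaum (2026) for experimental designs and by Jin (2026) for matching. We know of no result that gives the exact order of the best attainable imbalance in (1.1).

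The question is also related to discrepancy theory. The best $N$-point sets in the square have star discrepancy of order $(\log N)/N$ (Schmidt, 1972). Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019) thin uniform random points to reach a higher power of $\log N$, divided by $N$. Krieg and Sonnleitner (2024) show that optimally weighted random points integrate isotropic Sobolev functions at the optimal rate when the integrability exponent exceeds one.

The objective of this paper is to find the exact order for test functions with one derivative, applied to one covariate at a time, under the bounded density condition of Assumption 2.2. The main case is the Kolmogorov distance between the weighted joint distribution and the product of the empirical marginals. If the treatment has a continuous part, no nonnegative weights bring this distance below order $(\log N)^{3/2}/N$. Weights within any fixed relative distance of $\pi_0$ attain that order. For a discrete treatment the order is $(\log N)/N$. By comparison, the ALMZ weights with a stratification sieve have expected imbalance at least of order $N^{-3/4}$ in a randomized experiment with a continuous treatment, whatever the number of strata.

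Several ingredients come from earlier work. The exponent $3/2$ is suggested by Talagrand's (1994) small ball estimate for the Brownian sheet. The lower bound uses the orthogonality argument of Roth (1954) and a colouring theorem of Nikolov (2017). Lemma A.1 reveals one coordinate digit by digit while tracking an average oscillation. We recall this device, followed by a union bound, from recent work on $\pm1$ colourings of random points (Tusnády's problem). We cannot supply a verified reference and claim no priority for it. The additional difficulty here is that weights range over a continuum and may concentrate on few observations. The upper bound combines minimax duality, as in Hirshberg and Wager (2021), and symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015), with a recursive construction that keeps the weights positive.

Section 2 describes the framework. Section 3 gives the lower bound and Section 4 shows that it is attained. Section 5 discusses estimation, and Section 6 concludes. All proofs are in the Appendix.

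## 2 Basic framework and notation

Let $Z_i=(T_i,X_i)$, $i=1,\dots,N$, be independent draws from the law $P$ of a real treatment $T$ and covariates $X=(X^{1},\dots,X^{r})$, with $r$ fixed. Write $F_T$, $F_X$ and $F_k$ for the distributions of $T$, $X$ and $X^k$. Hats denote empirical distributions, and $Pf=\int f\,dP$. Put

$$Q=F_T\otimes F_X,\qquad \hat Q=\hat F_T\otimes\hat F_X,\qquad P_0=F_T\otimes F_1\otimes\dots\otimes F_r .$$

The stabilized weight is $\pi_0=dQ/dP$.

**Assumption 2.1.** $F_T$ is nondegenerate and has finitely many atoms, possibly none. Each $F_k$ is continuous.

**Assumption 2.2.** $P$ has a density with respect to $P_0$ with values in $[1/\eta,\eta]$, for some $\eta\ge1$.

Assumption 2.1 covers binary, multi-valued, continuous and mixed treatments. We call $T$ *discrete* if its atoms have total mass one. For $r=1$, Assumption 2.2 is Assumption 5.2 of ALMZ. For $r>1$ it also limits the dependence among the covariates. It implies $\eta^{-2}\le\pi_0\le\eta^2$ and requires no smoothness.

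From now on we replace $T$ by $F_T(T)$ and $X^k$ by $F_k(X^k)$. Each covariate is then uniform on $[0,1]$. The law of $T$ consists of finitely many atoms and of Lebesgue measure on finitely many intervals.

For $1\le q\le\infty$, let $\mathcal U_q$ be the set of absolutely continuous $u$ on $[0,1]$ with $|u(1)|+\|u'\|_{L_q}\le1$. The *imbalance* of a weight vector $\pi\in\mathbb R^N$ is

$$\Delta_q(\pi)=\max_{k\le r}\ \sup_{u,v\in\mathcal U_q}\left|\frac1N\sum_{i=1}^N\pi_iu(T_i)v(X_i^k)-\bar u\,\bar v\right|,$$

where $\bar u$ and $\bar v$ are the sample means of $u(T_i)$ and $v(X_i^k)$.

We have $u(s)=u(1)-\int_0^1 1\{s\le t\}u'(t)\,dt$, and each $1_{[0,t]}$ is a pointwise limit of members of $\mathcal U_1$. Therefore

$$\Delta_1(\pi)=\max_{k\le r}\ \sup_{t,x}\left|\frac1N\sum_{i=1}^N\pi_i1\{T_i\le t,\ X_i^k\le x\}-\hat F_T(t)\hat F_k(x)\right|. \tag{2.1}$$

This criterion depends only on ranks, so it can be computed without knowing the marginals. Define

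$$\rho_N=\begin{cases}1,& q>1,\\ \log N,& q=1\text{ and }T\text{ is discrete},\\ (\log N)^{3/2},& q=1\text{ and }T\text{ is not discrete}.\end{cases}$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $F_T,\eta,r$ and $q$.

## 3 Lower bound on imbalance

The first result holds for every law in the model. It covers all nonnegative weights, including those chosen with knowledge of $P$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $q\in[1,\infty]$ there is $c>0$ such that*

$$\mathbb P\Big(\inf_{\pi\in[0,\infty)^N}\Delta_q(\pi)\ge c\,\rho_N/N\Big)\to1 .$$

The orders $1/N$ and $(\log N)/N$ come from empty regions in the sample. The order $(\log N)^{3/2}/N$ has a different source. There are about $\log N$ dyadic shapes of rectangle with a given expected count $m$, and hence about $N(\log N)/m$ such rectangles. If $m$ is a small multiple of $\log N$, they far outnumber the weights. A typical rectangle then keeps an error of order $\sqrt m$, and the errors of different shapes add up at some point $(t,x)$. The next theorem makes this precise.

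**Theorem 3.2.** *Let $(T_i,X_i)$, $i\le M$, be independent and uniform on $[0,1]^2$, and put*

$$D_w(t,x)=\sum_{i=1}^Mw_i1\{T_i\le t,\ X_i\le x\}-Mtx .$$

*There is an absolute constant $c>0$ such that, with probability tending to one, $\|D_w\|_\infty\ge c(\log M)^{3/2}$ for all $w\in[0,\infty)^M$.*

The proofs are in Appendices A.1 and A.2.

Suppose that $r=1$ and that an experimenter may pair the ranks of the doses with those of the covariate. Pairing them as in the classical Hammersley point set gives $\Delta_1=O((\log N)/N)$ with equal weights. By Theorem 3.1, no nonnegative reweighting of independently randomized continuous doses matches this design.

## 4 Attaining the bound

For $0<\epsilon<1$, let $\mathcal B_\epsilon$ be the set of $\pi\in\mathbb R^N$ with $|\pi_i/\pi_0(Z_i)-1|\le\epsilon$ for all $i$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $q\in[1,\infty]$ and $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $N\ge2$,*

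$$\mathbb E\Big[\min_{\pi\in\mathcal B_\epsilon}\Delta_q(\pi)\Big]\le C_\epsilon\,\rho_N/N .$$

The proof is in Appendix A.3. Together, Theorems 3.1 and 4.1 show that the best imbalance has exact order $\rho_N/N$ in probability.

**Remarks.**

1. Knowledge of $\pi_0$ is not needed. Minimizing (2.1) over $\pi\ge0$ is a linear program with $O(rN^2)$ constraints, and its solution attains the rate.
2. The proof also applies with the target $Q$ in place of $\hat Q$. Thus Theorem 3.2 is sharp: with optimal nonnegative weights, $M$ uniform random points in the square have star discrepancy of exact order $(\log M)^{3/2}/M$.

## 5 Implications for estimation

Throughout this section $r=1$ and $q=1$.

### 5.1 Imbalance of stratification sieves

The ALMZ weights $\hat\pi_K$ maximize entropy subject to the sample version of (1.1) for $K_1$ functions $u$ and $K_2$ functions $v$. For the simplest sieve, no tuning brings them close to the bound.

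**Proposition 5.1.** *Let $T$ and $X$ be independent and continuous. Let the two bases be the indicators of nonrandom partitions into $K_1$ and $K_2$ intervals. Let $\mathcal S$ be the event that the balancing equations are solvable, and suppose $\mathbb P(\mathcal S)>0$. Then $\mathbb E[\Delta_1(\hat\pi_K)\mid\mathcal S]\ge cN^{-3/4}$ for $N\ge2$, with an absolute constant $c>0$.*

### 5.2 Efficient estimation of the average effect

Let $Y$ be the outcome, with $(Z_i,Y_i)$ independent and identically distributed. Put $\mu(Z)=\mathbb E[Y\mid Z]$. The average effect of ALMZ is $\psi=\mathbb E[\pi_0Y]=Q\mu$. We say that $\mu$ has *bounded variation* if

$$\mu(t,x)=\int1\{t\le t',\,x\le x'\}\,d\gamma(t',x')$$

for a finite signed measure $\gamma$ on $[0,1]^2$.

Consider $N^{-1}\sum_i\pi_iY_i$ as an estimator of $\hat Q\mu$, with weights that depend only on the $Z_i$. By (2.1), its largest conditional bias over $\|\gamma\|_{TV}\le1$ equals $\Delta_1(\pi)$. Hence $\rho_N/N$ is the exact order of the minimax conditional bias of nonnegative weighting over this class.

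Nearly optimal bias is compatible with efficiency. Fix $b\ge2\eta$ and any $\omega_N\to\infty$ with $\omega_N\rho_N=o(\sqrt N)$. Define

$$\hat\pi=\arg\min_{\pi\in[0,b]^N}\left\{\frac1N\sum_{i=1}^N\pi_i\log\pi_i+\frac{N}{\omega_N\rho_N}\Delta_1(\pi)\right\}. \tag{5.1}$$

**Theorem 5.2.** *Let $r=1$ and let Assumptions 2.1 and 2.2 hold. Then $\Delta_1(\hat\pi)=O_p(\omega_N\rho_N/N)$ and $N^{-1}\sum_i\{\hat\pi_i-\pi_0(Z_i)\}^2\to_p0$. If also $\mathbb EY^2<\infty$ and $\mu$ has bounded variation, then*

$$\frac1N\sum_{i=1}^N\hat\pi_iY_i-\psi=\frac1N\sum_{i=1}^NS_{\rm eff}(Z_i,Y_i)+o_p(N^{-1/2}),$$

*where $S_{\rm eff}=\pi_0(Z)\{Y-\mu(Z)\}+\int\mu(t,X)\,dF_T(t)+\int\mu(T,x)\,dF_X(x)-2\psi$.*

Here $S_{\rm eff}$ is the efficient influence function in Theorem 7.2 of ALMZ. Efficiency without smoothness of $\pi_0$ is in line with Hirshberg and Wager (2021). The addition is that the conditional bias is within the factor $\omega_N$ of the smallest possible order.

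## 6 Conclusions

Under a bounded density condition, and for test functions of one covariate at a time, we have found the exact order to which nonnegative weights can solve the identifying equations of a general treatment model. The order is $1/N$ for every treatment type when the test functions have derivatives in $L_q$ with $q>1$. For the Kolmogorov criterion the types separate, at $(\log N)/N$ and $(\log N)^{3/2}/N$.

Two questions remain open. The lower bound of order $(\log N)^{3/2}/N$ uses nonnegativity, and we have not proved it for signed weights. We have also not determined the order for test functions of several covariates jointly.

## A Appendix

For a dyadic interval $I$, the Haar function $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. We write $\operatorname{avg}_J$ for the Lebesgue average over $J$, and $\operatorname{osc}_Jg=\sup_Jg-\inf_Jg$.

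### A.1 Proof of Theorem 3.2

Let $\ell=\log M$, and let $\delta\le2^{-9}$ be a small constant fixed at the end. All other constants in this subsection are absolute, and $M$ is large given $\delta$. Choose $n$ so that $m=M4^{-n}\in[\delta\ell,4\delta\ell)$. Then $\ell/2\le n\le\ell$.

A *box of level* $j\in\{0,\dots,n\}$ is a product $R=I\times J$ of 4-adic intervals with $|I|=4^{-j}$ and $|J|=4^{j-n}$. A box of level $j<n$ is *inner* if $J$ is the second quarter of its parent interval. There are $n4^{n-1}$ inner boxes. For $A\ge1$ define

$$\Gamma_A(w)=4^{-n}\sum_{R\text{ inner}}\Big(\sum_{i:\,Z_i\in R,\ w_i\le A}w_i^2\Big)^{1/2}.$$

**Lemma A.1.** *Let $w\ge0$ be nonrandom with $\sum_iw_i\le3M$. For every $y>0$,*

$$\mathbb P\Big(2\|D_w\|_\infty+3m<\tfrac1{12}\Gamma_A(w)-y\Big)\le\exp\Big(-\frac{2My^2}{27nAm^2}\Big).$$

*Proof.* Call $i$ active if $w_i\le A$. Let $\mathcal G_j$ be generated by all the $X_i$, the inactive $T_i$, and the first $j$ base-4 digits of the active $T_i$. For $|I|=4^{-j}$ put

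$$G_I(x)=\mathbb E\big[\operatorname{avg}_{t\in I}D_w(t,x)\mid\mathcal G_j\big],\qquad \Phi_j=4^{-n}\sum_{I\times J\text{ of level }j}\operatorname{osc}_JG_I .$$

An active point with $X_i\le x$ contributes $w_i$, $w_i/2$ or $0$ to $G_I(x)$, according as $T_i$ lies to the left of, inside, or to the right of $I$. So $G_I$ differs from $\operatorname{avg}_{t\in I}D_w(t,\cdot)$ by at most $\frac12\sum_{T_i\in I}w_i$. Consequently

$$\Phi_n\le2\|D_w\|_\infty+3m. \tag{A.1}$$

The average of $G_{I'}$ over the four quarters $I'$ of $I$ is $G_I+W_I$, where

$$W_I(x)=\sum_{i\text{ active}:\ T_i\in I,\ X_i\le x}w_i\zeta_i .$$

Here $\zeta_i$ is determined by digit $j+1$ of $T_i$. Given $\mathcal G_j$, the $\zeta_i$ are independent and uniform on $\{\pm\frac18,\pm\frac38\}$. Since oscillation is convex,

$$\Phi_{j+1}\ge\Phi_j':=4^{-n}\sum_{|I|=4^{-j}}\ \sum_{|J^*|=4^{j+1-n}}4\operatorname{osc}_{J^*}(G_I+W_I).$$

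If $J_1,\dots,J_4$ are the quarters of $J^*$, every bounded function $g$ satisfies

$$4\operatorname{osc}_{J^*}g\ge\sum_{l=1}^4\operatorname{osc}_{J_l}g+\Big|\sup_{J_3}g-\sup_{J_1}g\Big| .$$

Take $g=G_I+W_I$ and condition on $\mathcal G_j$. By Jensen's inequality, the mean of $\operatorname{osc}_{J_l}g$ is at least $\operatorname{osc}_{J_l}G_I$.

Next, $\sup_{J_3}g-\sup_{J_1}g=S+S'$, where $S=\sum w_i\zeta_i$ runs over the active points of the inner box $I\times J_2$, and $S'$ is independent of $S$. Since $S$ is symmetric, $\mathbb E|S+S'|\ge\mathbb E|S|$. Khintchine's inequality with constant $2^{-1/2}$ gives $\mathbb E|S|\ge\frac1{12}(\sum w_i^2)^{1/2}$.

Summing over boxes and levels, and using $\Phi_0\ge0$, we obtain

$$\Phi_n\ge\tfrac1{12}\Gamma_A(w)+\sum_{j<n}\big(\Phi_j'-\mathbb E[\Phi_j'\mid\mathcal G_j]\big). \tag{A.2}$$

Changing one $\zeta_i$ changes $W_I$ by a constant on each $J^*$ that does not contain $X_i$. It therefore affects only one term of $\Phi_j'$, and changes $\Phi'_j$ by at most $3w_i4^{-n}$. The squares of these bounds sum to at most $27Am^2/M$.

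By the bounded differences inequality, each summand in (A.2) has conditional moment generating function at most $\exp\{27\theta^2Am^2/(8M)\}$ at $\theta$. Chernoff's bound and (A.1) complete the proof. ∎

We also use two published results.

- Any $M$ points in the plane have a $\pm1$ colouring whose sum on every axis-parallel rectangle is $O((\log M)^{3/2})$ (Nikolov, 2017).
- If every subset of the points has a colouring with all such sums at most $H$ in absolute value, then each vector in $[0,1]^M$ can be rounded to $\{0,1\}^M$ with error at most $2H$ on every rectangle (Lovász, Spencer and Vesztergombi, 1986).

Apply them to the fractional parts of $w/s$. For every $w\ge0$ and $s>0$, this gives $w'\in\{0,s,2s,\dots\}^M$ with

$$\max_i|w_i'-w_i|\le s,\qquad\|D_{w'}-D_w\|_\infty\le Cs\ell^{3/2}. \tag{A.3}$$

**Step 1: a uniform event.** For each $A=2^a\le\ell^{3/2}$, $a=0,1,\dots$, put $s=\delta A^{1/4}$. Let $\mathcal W_a$ be the set of vectors in $\{0,s,2s,\dots\}^M$ with sum at most $3M$. With $K=\lfloor3M/s\rfloor$,

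$$|\mathcal W_a|=\binom{M+K}{K}=\sum_l\binom Ml\binom Kl\le e^{2\sqrt{MK}}\le e^{4M/\sqrt s}.$$

In Lemma A.1 take $y^2=108\,nAm^2/\sqrt s$. The probability bound is then $e^{-8M/\sqrt s}$, and $y\le C\delta^{3/4}A^{7/16}\ell^{3/2}$. There are $O(\log\ell)$ values of $a$, and $\sqrt s\le\ell$. So with probability tending to one,

$$2\|D_{w'}\|_\infty+3m\ge\tfrac1{12}\Gamma_A(w')-C\delta^{3/4}A^{7/16}\ell^{3/2}\quad\text{for all }a\text{ and all }w'\in\mathcal W_a. \tag{A.4}$$

Work on this event. Suppose, for a contradiction, that some $w\ge0$ has $\|D_w\|_\infty\le\delta^2\ell^{3/2}$. The points are distinct, so $\max_iw_i\le4\delta^2\ell^{3/2}$.

**Step 2: most boxes carry weight.** For a box $R=I\times J$, direct integration gives

$$\iint D_w\,h_I\otimes h_J=\sum_iw_i\operatorname{dist}(T_i,\mathbb R\setminus I)\operatorname{dist}(X_i,\mathbb R\setminus J)-\frac{m|R|}{16}.$$

If the total weight in $R$ is at most $m/8$, the right side is at most $-m|R|/32$. The functions $h_I\otimes h_J$ are orthogonal, with squared norm $|R|$. By Bessel's inequality, the number of such boxes is at most

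$$2^{10}4^n\|D_w\|_\infty^2/m^2\le2^{10}\delta^2\ell\,4^n .$$

For small $\delta$, this is at most half the number of inner boxes.

The weights smaller than $2^{-8}$ have total at most $2^{-8}M$. At each level they therefore contribute more than $m/16$ to at most $4^{n-2}$ boxes. Hence at least a quarter of the inner boxes receive weight at least $m/16$ from points with $w_i\ge2^{-8}$.

**Step 3: choice of scale.** Put $i$ in class $a\ge0$ if $2^{a-8}\le w_i<2^{a-7}$. Let $\phi_a=1/\{2(a+1)^2\}$, so that $\sum_a\phi_a<1$.

In each box found in Step 2, some class $a$ has weight at least $\phi_am/16$. A second use of the pigeonhole principle gives one class $a$ for which this holds in at least a fraction $\phi_a/4$ of all inner boxes. Put $A=2^a$. The bound on $\max_iw_i$ gives $A\le\ell^{3/2}$.

Round $w$ to $w'$ by (A.3), with $s=\delta A^{1/4}\le2^{a-9}$. Since $\sum_iw_i'=M+D_{w'}(1,1)\le3M$, we have $w'\in\mathcal W_a$.

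Points of class $a$ satisfy $w_i/2\le w_i'\le A$. In each selected box, their squared rounded weights therefore sum to at least $cA\phi_am$. Since $\phi_a^{3/2}\ge cA^{-1/16}$,

$$\Gamma_A(w')\ge c\,n\phi_a\sqrt{A\phi_am}\ge c\,\delta^{1/2}A^{7/16}\ell^{3/2}.$$

Combining this with (A.3) and (A.4) yields

$$2\|D_w\|_\infty\ge\big(c\delta^{1/2}-C\delta^{3/4}-C\delta\big)A^{7/16}\ell^{3/2}-12\delta\ell .$$

For a small absolute $\delta$ and large $M$, the right side exceeds $2\delta^2\ell^{3/2}$. This is the required contradiction. ∎

### A.2 Proof of Theorem 3.1

Only the first covariate is needed, and we call it $X$. Choose $t_0$ with $0<\mathbb P(T\le t_0)<1$. Given the $X_i$, the events $\{T_i\le t_0\}$ are independent, with probabilities bounded away from zero.

**The case $q>1$.** Take $u(t)=\frac12(t-t_0)_+$ and $v(x)=\frac12\operatorname{dist}(x,\{X_i:T_i>t_0\})$. The last set is nonempty with probability tending to one. Both functions lie in $\mathcal U_\infty\subset\mathcal U_q$, and $u(T_i)v(X_i)=0$ for every $i$. Thus $\Delta_q(\pi)\ge\bar u\bar v$ for every $\pi$, where $\bar u\to_p\mathbb Eu(T)>0$.

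Divide $[0,1]$ into $N$ equal intervals. Count those that contain exactly one $X_i$, with this point in the middle third and $T_i\le t_0$. The count has mean at least $cN$, and it changes by at most 2 when one observation changes. It therefore exceeds $cN/2$ with probability tending to one. Each counted point has $v(X_i)\ge1/(6N)$, so $\bar v\ge c/N$.

**The case $q=1$, $T$ discrete.** Order the sample by $X_i$ and split it into consecutive blocks of length $\lfloor c\log N\rfloor$. For small $c$, with probability tending to one, some block has $T_i\le t_0$ throughout.

Let $u=1\{t>t_0\}$, and let $v$ be the indicator of the interval spanned by that block. Again $u(T_i)v(X_i)=0$ for all $i$. By (2.1) and inclusion–exclusion, $4\Delta_1(\pi)\ge\bar u\bar v\ge c(\log N)/N$.

**The case $q=1$, $T$ not discrete.** Let $I$ and $J$ be intervals of length $\tau=N^{-2/5}$ on which the laws of $T$ and $X$, respectively, equal Lebesgue measure. Condition on the counts in $I$ and $J$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. The empirical marginals differ from Lebesgue measure by $O_p(\sqrt{\tau/N})$, uniformly over subintervals. Hence, over rectangles $R\subset I\times J$,

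$$N\sup_R\big|\hat Q(R)-|R|\big|=O_p\big(N\tau\sqrt{\tau/N}\big)=o_p(1).$$

The density of $(T,X)$ on $I\times J$ is at most $\eta$. We may generate the observations in this square by rejection from a list of independent uniform points, using a Binomial$(N,\eta\tau^2)$ number of entries. With probability tending to one, they all lie among the first $M=\lceil2\eta N\tau^2\rceil$ entries.

Give each of these observations the weight $w_i=\pi_iM/(N\tau^2)$, give the other entries weight zero, and rescale the square to $[0,1]^2$. Then, uniformly in $\pi\ge0$,

$$\|D_w\|_\infty\le CN\Delta_1(\pi)+o_p(1).$$

Since $\log M\sim\frac15\log N$, Theorem 3.2 gives the result. ∎

### A.3 Proof of Theorem 4.1

Constants may now depend on $\epsilon$. The imbalance is bounded on $\mathcal B_\epsilon$, so we may assume that $N$ is large.

**Step 1: duality and symmetrization.** Let $\mathcal F$ be the convex hull of the functions $u(t)v(x^k)$ with $u,v\in\mathcal U_q$ and $k\le r$. It is symmetric, and its members are bounded by one. Put $g_f=f-\epsilon|f|$. By the finite-dimensional minimax theorem,

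$$N\min_{\pi\in\mathcal B_\epsilon}\Delta_q(\pi)=\sup_{f\in\mathcal F}\Big\{\sum_i\big[\pi_0(Z_i)g_f(Z_i)-Qg_f\big]+N(Q-\hat Q)f-\epsilon NQ|f|\Big\}.$$

We bound the two random terms separately, giving each half of the offset $\epsilon NQ|f|$. Let $\sigma_i$ be independent uniform signs.

The contraction inequality allows an arbitrary offset $c(f)$ (Meir and Zhang, 2003, Lemma 5). That is, for fixed points $z_i$ and $B$-Lipschitz maps $\varphi_i$,

$$\mathbb E\sup_f\Big\{\sum_i\sigma_i\varphi_i(f(z_i))-c(f)\Big\}\le\mathbb E\sup_f\Big\{B\sum_i\sigma_if(z_i)-c(f)\Big\}.$$

For the first term, symmetrize and apply this with $\varphi_i(y)=2\pi_0(Z_i)(y-\epsilon|y|)$.

For the second term, let $U_Nf$ be the average of $f(T_i,X_j)$ over $i\ne j$. Then $N(Q-\hat Q)f\le(N-1)(Q-U_N)f+2$. The statistic $U_Nf$ is an average, over permutations of the sample, of means of $\lfloor N/2\rfloor$ independent draws from $Q$. Apply Jensen's inequality and symmetrize.

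Since $Q\ge P_0/\eta$, each of the two expectations is at most

$$C+C\,\mathbb E\sup_{f\in\mathcal F}\Big\{\sum_{i\le N'}\sigma_if(Z_i')-cNP_0|f|\Big\},$$

where $N'\le N$ and the $Z_i'$ are independent with common law $P$ or $Q$.

Both laws are at most $\eta P_0$. Put $\lambda=2\eta N$. By thinning, a Poisson process of intensity $\lambda P_0$ contains one of intensity $2NP$, or $2NQ$, and the latter has at least $N$ points with probability at least $1/2$. The suprema are nonnegative. By Jensen's inequality, adding points with independent signs can only increase their expectations.

Let $\nu$ be the signed measure that puts independent uniform signs on the points of this Poisson process. It suffices to prove, for each fixed $\kappa\in(0,1]$, that

$$\mathbb E\sup_{f\in\mathcal F}\big\{\nu f-\kappa\lambda P_0|f|\big\}\le C_\kappa\rho_N. \tag{A.5}$$

**Step 2: reduction to an interval and a square.** We use two elementary facts.

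(i) Suppose $f=\sum_l\mathcal A_lf$, where $P_0|\mathcal A_lf|\le BP_0|f|$, and suppose $\sum_l\kappa_l\le\kappa/B$. Then the supremum in (A.5) is at most $\sum_l\sup_f\{\nu\mathcal A_lf-\kappa_l\lambda P_0|\mathcal A_lf|\}$.

(ii) For any function $\xi$ with $|\xi|\le\kappa$, possibly depending on $\nu$, we have $\nu f-\kappa\lambda P_0|f|\le(\nu-\lambda\xi P_0)f$.

With $\mathbb E_0$ denoting expectation under $P_0$, every $f\in\mathcal F$ satisfies

$$f=\sum_{k=1}^r\mathbb E_0[f\mid T,X^k]-(r-1)\mathbb E_0[f\mid T].$$

Each conditional expectation belongs to the class $\mathcal F$ for a single covariate. So (i) reduces the problem to $r=1$.

Apply (i) again, multiplying by the indicators of the atoms and intervals of $T$, and rescale each interval to $[0,1]$. This changes the classes and intensities only by constant factors. Two problems remain, each with Lebesgue base measure and intensity $\lambda\asymp N$:

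- the class $\mathcal U_q$ on $[0,1]$;
- if $T$ is not discrete, the convex hull of the products $u\otimes v$ on $[0,1]^2$.

**Step 3: the interval.** Let $\nu$ have any constant intensity $\lambda$ on an interval $[x_0,x_1]$. Let $D$ start at zero and jump with $\nu$. Between jumps, let it move towards zero at speed $\kappa\lambda$, stopping if it reaches zero. Then

$$D(x)=\nu[x_0,x]-\lambda\int_{x_0}^x\xi,\qquad\xi=\kappa\operatorname{sign}D,$$

and reversing all the signs in $\nu$ replaces $D$ by $-D$.

Suppose $D(x)>1$. Let $x'\le x$ be the last point at which $D$ jumped from a nonpositive to a positive value. Then $D(x)\le1+\nu(x',x]-\kappa\lambda(x-x')$.

Since $\cosh\kappa-1\le\kappa^2$, the process $\exp\{\kappa\nu[x-s,x]-\kappa^2\lambda s\}$ is a supermartingale in $s$. The maximal inequality and symmetry give

$$\mathbb P(|D(x)|>1+y)\le2e^{-\kappa y}\quad\text{for all }x\text{ and all }y>0. \tag{A.6}$$

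On $[0,1]$ we have $\int v\,dD=v(1)D(1)-\int Dv'$. By (ii), the supremum over $\mathcal U_q$ is at most $|D(1)|+\|D\|_{L_{q'}}$, where $q'$ is the conjugate exponent.

For $q>1$, its expectation is bounded by (A.6). For $q=1$, apply (A.6) on a grid of spacing $1/\lambda$. Between grid points, $D$ changes by at most one plus a Poisson variable of mean at most one. Hence $\mathbb E\|D\|_\infty\le C\log\lambda$. This proves the theorem for discrete $T$.

**Step 4: the square, $q>1$.** The classes shrink as $q$ grows, so assume $q\le2$. Let $E_k$ average over dyadic intervals of length $2^{-k}$. Put $d_k=E_{k+1}-E_k$ and $R_k=\mathrm{Id}-E_k$. On continuous functions, telescoping gives

$$\mathrm{Id}=E_0\otimes\mathrm{Id}+R_0\otimes E_0+\sum_{k\ge0}\big(d_k\otimes R_k+R_{k+1}\otimes d_k\big).$$

Each tensor product has norm at most 4 on $L_1$. Use (i), with a fixed fraction of $\kappa$ for the first two terms and $\kappa_k=c\kappa(k+1)^{-2}$ for those of index $k$. The first two terms are covered by Step 3.

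Consider $d_k\otimes R_k$. In each dyadic square $I\times J$ of side $2^{-k}$, multiply the signs by $h_I(T_i)$ and project the points on $J$. This gives a signed Poisson process of intensity $\lambda|I|$. Step 3, with $\kappa_k$ in place of $\kappa$, produces $\xi_{IJ}$ and $D_{IJ}$. Put $\xi=h_I\otimes\xi_{IJ}$ on that square, and define

$$K(t,y)=\int_JR_k1_{[y,1]}\,dD_{IJ},\qquad(t,y)\in I\times J .$$

Write $d_ku=\sum_Iu_Ih_I$. Since $|u_I|\le\int_I|u'|$, the function $\tilde u=\sum_I(u_I/|I|)1_I$ has $\|\tilde u\|_{L_q}\le1$. Moreover,

$$(\nu-\lambda\xi)(d_ku\otimes R_kv)=\iint\tilde u(t)K(t,y)v'(y)\,dt\,dy\le\|K\|_{L_q\to L_{q'}}.$$

Each $K(t,y)$ is a combination, with bounded coefficients, of a bounded number of values of $D_{IJ}$. By (A.6), $\mathbb E|K(t,y)|^s\le C_s\kappa_k^{-s}$ for every $s\ge1$.

The restrictions of $K$ to different squares are independent and symmetric. We have

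$$\|K\|_{L_2\to L_2}^4\le\int K(t,y)K(t',y)K(t',y')K(t,y')\,dt\,dt'\,dy\,dy' .$$

The integrand has mean zero unless $t,t'$ share an interval or $y,y'$ do. Thus $\mathbb E\|K\|_{L_2\to L_2}\le C2^{-k/4}/\kappa_k$.

For a fixed $q_0\in(1,q)$, Hölder's inequality gives $\mathbb E\|K\|_{L_{q_0}\to L_{q_0'}}\le\mathbb E\|K\|_{L_{q_0'}}\le C/\kappa_k$. The Riesz–Thorin theorem and Hölder's inequality now yield

$$\mathbb E\|K\|_{L_q\to L_{q'}}\le C2^{-ck}/\kappa_k ,$$

which is summable in $k$. The terms $R_{k+1}\otimes d_k$ are treated on the same squares, with the coordinates exchanged and $R_{k+1}$ in the definition of $K$. This proves (A.5) for $q>1$.

**Step 5: the square, $q=1$.** Write $f=(E_0\otimes\mathrm{Id})f+(R_0\otimes\mathrm{Id})f$ and use (i). The first part contributes $C\log\lambda$ by Step 3. For the second part, by (ii), it suffices to construct $\xi$ with $|\xi|\le\kappa$ and to bound

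$$\Xi=\sup_{t,x}\big|(\nu-\lambda\xi)\big((1_{[0,t]}-t)\otimes1_{[0,x]}\big)\big| .$$

Choose $n$ so that $m=\lambda2^{-n}\in[C_1\log\lambda,2C_1\log\lambda)$, where $C_1$ is a large constant depending on $\kappa$. In this step, a box of level $j\le n$ is a dyadic rectangle $R=I\times J$ with $|I|=2^{-j}$ and $|J|=2^{j-n}$. Let $N_R$ be its number of points. For $j<n$ put

$$S_R(x)=\nu(h_I\otimes1_{J\cap[0,x]}),\qquad S_R=S_R(1),\qquad S_R^*=\max_x|S_R(x)| .$$

Let $\mathcal G_j$ be generated by the number of points, their signs, their $x$-coordinates, and the first $j$ binary digits of their $t$-coordinates. Given $\mathcal G_j$, the processes $S_R(\cdot)$ of level $j$ are independent simple random walks with $N_R$ steps.

*Construction.* We define functions $\xi_I:[0,1]\to[-\kappa,\kappa]$ recursively, starting from $\xi_{[0,1]}=0$. For a box $R=I\times J$ of level $j<n$, let $V_R=\operatorname{avg}_J\xi_I^2$. Call $R$ *regular* if

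$$N_R\le2m,\qquad V_R\le\kappa^2/4,\qquad|S_R|\le\kappa m/2 .$$

Let $\tilde S_R=S_R1\{R\text{ regular}\}$. For $x\in J$, put

$$e_I(x)=\frac{S_R}{m}\cdot\frac{\kappa-|\xi_I(x)|}{\operatorname{avg}_J(\kappa-|\xi_I|)}$$

if $R$ is regular, and $e_I(x)=0$ otherwise. The correction is thus spread in proportion to the room left under the bound $\kappa$. On a regular box the denominator is at least $\kappa/2$, so

$$|e_I|\le\kappa-|\xi_I|,\qquad|e_I|\le2|\tilde S_R|/m .$$

Assign $\xi_I+e_I$ to the left half of $I$ and $\xi_I-e_I$ to the right half. After $n$ steps we obtain $\xi=\sum_Ih_I\otimes e_I$, with $|\xi|\le\kappa$. On each regular box, $e_I$ has constant sign and

$$(\nu-\lambda\xi)(h_I\otimes1_J)=0. \tag{A.7}$$

*Regularity.* Chernoff bounds give $\mathbb P(N_R>2m)\le e^{-m/3}$ and $\mathbb P(N_R\le2m,\ |S_R|>\kappa m/2)\le2e^{-\kappa^2m/16}$. It remains to control $V_R$.

Given $\mathcal G_j$, the variables $\tilde S_R$ of level $j$ are independent and symmetric, with

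$$\mathbb E[e^{\theta\tilde S_R}\mid\mathcal G_j]\le e^{\theta^2m},\qquad\mathbb E[e^{\tilde S_R^2/(8m)}\mid\mathcal G_j]\le\sqrt2 . \tag{A.8}$$

Fix $R=I\times J$ of level $j$. For $l<j$, let $\mathcal R_l$ consist of the $2^{j-l}$ boxes $I'\times J'$ of level $l$ with $I'\supset I$ and $J'\subset J$. Expanding $(\xi_{I'}\pm e_{I'})^2$ along the ancestors $I'$ of $I$ gives $V_R\le V'+V''$, where

$$V'=\sum_{l<j}2^{l-j}\sum_{R'\in\mathcal R_l}\frac{b_{R'}\tilde S_{R'}}m,\qquad V''=\frac4{m^2}\sum_{l<j}2^{l-j}\sum_{R'\in\mathcal R_l}\tilde S_{R'}^2 .$$

Here $b_{R'}$ is $\pm2$ times a weighted average of $\xi_{I'}$. It is $\mathcal G_l$-measurable, and $|b_{R'}|\le2\kappa$.

The first bound in (A.8) gives $\mathbb Ee^{\theta V'}\le e^{4\theta^2\kappa^2/m}$. The second, with Jensen's inequality at each level, gives $\mathbb Ee^{mV''/32}\le2^{n/2}$. Therefore

$$\mathbb P(V_R>\kappa^2/4)\le e^{-\kappa^2m/1024}+2^{n/2}e^{-\kappa^2m/256}.$$

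Let $\mathcal E$ be the event that all boxes of level below $n$ are regular and all boxes of level $n$ have $N_R\le2m$. There are $(n+1)2^n$ boxes, so $\mathbb P(\mathcal E^c)\le\lambda^{-2}$ if $C_1$ is large enough.

*The error.* Let $I_j\times J_j$ be the box of level $j$ that contains $(t,x)$. The Haar expansion gives

$$1_{[0,t]}-t=\sum_{j<n}\alpha_jh_{I_j}+g,\qquad|\alpha_j|\le\tfrac12,\quad|g|\le1_{I_n}.$$

On $\mathcal E$, the term $g$ contributes at most $3m$ to $\Xi$. By (A.7), only the box $I_j\times J_j$ contributes to $(\nu-\lambda\xi)(h_{I_j}\otimes1_{[0,x]})$. Since $e_{I_j}$ has constant sign there, this quantity is at most $2S^*_{I_j\times J_j}$ in absolute value.

Put $\tilde S_R^*=S_R^*1\{N_R\le2m\}$. On $\mathcal E$ we have shown that

$$\Xi\le3m+\max_{t,x}\sum_{j<n}\tilde S^*_{I_j\times J_j}.$$

The maximum runs over at most $4^n$ chains of boxes. Lévy's maximal inequality gives $\mathbb E[\exp(\tilde S_R^*/\sqrt m)\mid\mathcal G_j]\le4e$. Multiplying along a chain and summing over chains,

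$$\mathbb E\max_{t,x}\sum_{j<n}\tilde S^*_{I_j\times J_j}\le\sqrt m\,\log\{4^n(4e)^n\}\le C(\log\lambda)^{3/2}.$$

On $\mathcal E^c$, $\Xi$ is at most $\lambda$ plus the number of points. By the Cauchy–Schwarz inequality, this event contributes $O(1)$. Hence $\mathbb E\,\Xi\le C(\log N)^{3/2}$, which completes the proof of (A.5). ∎

### A.4 Proof of Proposition 5.1

The entropy solution is constant on each cell of the product partition. So both $\mathcal S$ and the weights are determined by the stratum labels of the observations. Condition on these labels.

On $\mathcal S$, every occupied treatment stratum meets every occupied covariate stratum in an occupied cell. One of the two partitions therefore has at most $\sqrt N$ occupied strata, and one of its strata holds $n_0\ge\sqrt N$ observations. By symmetry, suppose it is a covariate stratum. Its weights sum to $n_0$.

Condition also on all the $T_i$. Split this stratum at a threshold in $T$ into groups of sizes $\lfloor n_0/2\rfloor$ and $\lceil n_0/2\rceil$. Let $u$ be the indicator of the half-line containing the group with more weight. Within the stratum, the numbers $y_i=\hat\pi_{K,i}u(T_i)$ have mean $\bar y\ge1/2$, and at least $\lfloor n_0/2\rfloor$ of them vanish. Thus $\Sigma=\sum(y_i-\bar y)^2\ge n_0/12$.

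Let $v$ be the indicator of the interval spanned by the $\lfloor n_0/2\rfloor$ smallest $X_i$ in the stratum. Then $\bar u\bar v$ is conditionally constant. The sum $S=\sum_i\hat\pi_{K,i}u(T_i)v(X_i)$ is the total of a simple random sample of the $y_i$, and its variance is at least $\Sigma/4$.

Convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). So the fourth central moment of $S$ is at most $C\Sigma^2$. Hölder's inequality then gives, conditionally,

$$4N\,\mathbb E\Delta_1(\hat\pi_K)\ge\mathbb E|S-N\bar u\bar v|\ge\tfrac12\mathbb E|S-\mathbb ES|\ge c\sqrt\Sigma\ge cN^{1/4}.\qquad∎$$

### A.5 Proof of Theorem 5.2

Write $P_N$ for the sample average. For every fixed $\epsilon$, the weights of Theorem 4.1 are feasible in (5.1), and their penalty is $o_p(1)$. Letting $\epsilon$ decrease to zero shows that the minimum in (5.1) is at most $P_N(\pi_0\log\pi_0)+o_p(1)$. The entropy term is bounded, so $\Delta_1(\hat\pi)=O_p(\omega_N\rho_N/N)$.

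By (2.1) and the law of large numbers, $P_N\{(\hat\pi-\pi_0)g\}\to_p0$ for every finite combination $g$ of quadrant indicators. These combinations are dense in $L_1(P)$ and the weights are bounded. The same convergence therefore holds for $g=1+\log\pi_0$.

Strong convexity of $y\log y$ on $[0,b]$ now gives

$$\frac1{2b}P_N(\hat\pi-\pi_0)^2\le P_N(\hat\pi\log\hat\pi)-P_N(\pi_0\log\pi_0)-P_N\{(\hat\pi-\pi_0)(1+\log\pi_0)\}\le o_p(1).$$

Finally, decompose

$$P_N(\hat\pi Y)-\psi=P_N\{\pi_0(Y-\mu)\}+(\hat Q-Q)\mu+P_N\{(\hat\pi-\pi_0)(Y-\mu)\}+\{P_N(\hat\pi\mu)-\hat Q\mu\}.$$

The last term is at most $\|\gamma\|_{TV}\Delta_1(\hat\pi)=o_p(N^{-1/2})$ in absolute value.

Given the $Z_i$, the third term has mean zero and variance $N^{-1}P_N\{(\hat\pi-\pi_0)^2\operatorname{Var}(Y\mid Z)\}$. This is $o_p(N^{-1})$, because the weights are bounded and consistent and $\operatorname{Var}(Y\mid Z)$ is integrable.

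The second term is a centred V-statistic with a bounded kernel. Its Hoeffding decomposition gives

$$(\hat Q-Q)\mu=P_N\Big\{\int\mu(t,X)\,dF_T(t)+\int\mu(T,x)\,dF_X(x)-2\psi\Big\}+O_p(N^{-1}).$$

Adding the four terms proves the expansion. ∎
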